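# Grid Mazes Where LRTA\* with the Euclidean Heuristic Scrubs Quadratically Under Every Tie-Breaking Schema

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent is said to scrub when its travel grows faster than its state space $S$. Sturtevant and Bulitko proved that LRTA\* can be made to travel $\Omega(r^{d+1})$ steps in $d$-dimensional spaces of radius $r$. They assumed unit costs, integer heuristics, one-step lookahead and an unfavorable tie-breaking schema, and asked whether these restrictions can be weakened. In this paper we give lower bounds that hold for every tie-breaking schema.

For each $d\ge2$ we construct unit-cost grid mazes of side $r$ on which LRTA\* with one-step lookahead needs $\Theta(r^{2d})=\Theta(|S|^2)$ moves, the largest order possible. The same mazes work for the Euclidean heuristic and for the Manhattan heuristic multiplied by any $0<\epsilon<1$. We then consider octile grids on which diagonal moves may cut corners. There we construct a corridor that forces quadratic travel if the diagonal cost $\gamma\in(1,2)$ is irrational, and admits linear travel if it is rational. Finally, we extend the quadratic bound to each fixed lookahead, using graphs with two edge costs that are built for that lookahead.

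## 1. Introduction

In real-time heuristic search an agent alternates between a bounded amount of planning and a move. Agents in the style of LRTA\* (Korf, 1990) avoid infinite loops by raising heuristic values as they go. They often pay for this by revisiting the same states many times.

Sturtevant and Bulitko (2016) explained this behavior for one-step lookahead, unit costs and integer heuristics. They exhibited a tie-breaking schema that makes the agent fill a heuristic depression before leaving it. In a suitably regular $d$-dimensional space of radius $r$, a depression of depth $\Theta(r)$ then costs $\Omega(r^{d+1})$ moves. They also showed that non-integer heuristics, non-unit costs or larger lookahead can let an agent walk straight out of a depression, and left lower bounds for those settings open.

Their results suggest that scrubbing might be cured by breaking ties well or by making depressions shallow, and they propose both remedies. The main contribution of this paper is a family of grid mazes on which neither remedy improves on the worst case of LRTA\* by more than a constant factor.

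We prove three results. Each lower bound applies to all tie-breaking schemas, including those that use randomness, memory or full knowledge of the map.

1. **Non-integer heuristics (Theorem 1).** For $d\ge2$ there are unit-cost mazes of side $r$ on which LRTA\* with one-step lookahead needs $\Theta(r^{2d})$ moves. Up to a reflection, one maze works for all heuristics whose slope along every axis is strictly between 0 and 1. In two dimensions the bound is $r^4$ in place of $r^3$.
2. **Non-unit costs (Theorem 2).** If diagonal moves may cut corners, one corridor forces the same agent to make $\Theta(|S|^2)$ moves with the octile heuristic and any irrational diagonal cost in $(1,2)$, such as $\sqrt2$. With diagonal cost $1.5$, a simple schema traverses this corridor in at most $5|S|$ moves.
3. **Larger lookahead (Theorem 3).** For each lookahead $l\ge2$ there are graphs with two fixed edge costs on which the travel is $\Omega(|S|^2/l^2)$.

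Section 2 defines the problem and Section 3 reviews earlier work. Section 4 proves the first result and Section 5 proves the other two. Section 6 concludes.

## 2. Problem Formulation

A *search problem* consists of a finite connected undirected graph $(S,E)$, positive symmetric edge costs $c$, a start $s_0$, a goal $s_g$ and an initial heuristic $h_0:S\to[0,\infty)$. We require $h_0(s_g)=0$ and consistency: $|h_0(s)-h_0(s')|\le c(s,s')$ on every edge.

**Algorithm 1: LRTA\* with one-step lookahead**

```
s ← s0;  h ← h0
while s ≠ sg do
    pick a neighbor s' of s minimizing c(s,s') + h(s')
    h(s) ← c(s,s') + h(s')
    s ← s'
```

We say that a step *writes* the new value $h(s)$ at $s$. It is standard that $h$ stays consistent and that no value ever decreases.

Sturtevant and Bulitko assume unit costs (**Assumption 1**), integer heuristic values (**Assumption 2**), one-step lookahead (**Assumption 3**) and a schema of their choosing (**Assumption 4**). We keep Assumptions 1 and 3 in Section 4, and we never use Assumption 4.

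A *run* is any sequence of steps that Algorithm 1 permits, starting at $s_0$. Let $T_{\rm best}$ be the least number of moves in a run that reaches the goal. A lower bound on $T_{\rm best}$ holds for every schema.

The usual potential argument limits how large such a bound can be. The sum of $h$ over the unoccupied states grows by exactly $c(s,s')$ on each move. No value exceeds the distance to the goal, so the travel cost is at most $|S|^2\max c$. Hence $T_{\rm best}\in O(|S|^2)$ when costs lie in $[1,2]$.

A *map* is a set of open cells of the grid $\{0,\dots,r+1\}^d$. Cells at distance 1 are joined by unit-cost edges, and the goal is the origin. A grid heuristic is a nonnegative function on all cells, open or blocked, that is zero at the origin and changes by at most 1 between adjacent cells. With $e_i$ the unit vectors, we call it **gentle** if

$$0<h_0(z+e_i)-h_0(z)<1\qquad\text{whenever } z,\;z+e_i\in\{1,\dots,r\}^d. \tag{1}$$

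Euclidean distance is gentle. So is $\epsilon$ times Manhattan distance for every $0<\epsilon<1$. For $d=2$, so is $\epsilon$ times the octile distance $\max(x,y)+(\gamma-1)\min(x,y)$, where $1<\gamma<2$ is the diagonal cost.

## 3. Related Work

The $O(|S|^2)$ upper bound goes back to Ishida and Korf (1991) and Koenig and Simmons (1993), and it is tight (Edelkamp & Schrödl, 2012). Tightness there concerns the worst run, whereas we bound the best run. Hernández and Baier (2012) give grid examples in which the outcome depends strongly on the order in which ties are broken.

The closest work is that of Sturtevant and Bulitko (2016). They derive their first-trial bound from a depression depth $\Delta_h$, which is at most the largest initial heuristic value. Their estimate of the total learning is at most $\Delta_h|S|$, so it cannot exceed $O(r^{d+1})$ for a distance heuristic on a grid of side $r$. Their Lemma 3 shows that, on a chain, a uniform slope below the edge cost prevents scrubbing under every schema. We will see that in two dimensions such slopes can force it under every schema. We know of no earlier superlinear first-trial bound on grid maps that is independent of tie-breaking.

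Proposed remedies include informed tie-breaking (Furcy & Koenig, 2000) and multiplying the heuristic by $\epsilon<1$ (Sturtevant & Bulitko, 2016, Section 5.3). Another is to multiply edge costs by a weight during learning (Rivera, Baier, & Hernández, 2015). Section 4.8 returns to these.

Two of our tools have counterparts for self-interacting random walks. Lemma 1 is a deterministic analogue of the restriction property of Rubin's construction (Davis, 1990). Counting edge crossings backward from the end of a walk is the method used by Tóth (1995).

## 4. Our Analysis

We build a maze as a chain of small rooms joined by corridors. Each room will be entered from its incoming corridor at least once more than it is left through its outgoing corridor.

### 4.1 Intuition

Consider the ten-cell ring on the left of Figure 1, with entry $a=(1,0)$, exit $b=(3,2)$ and heuristic $\epsilon(x+y)$.

```
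y= 4   # # # # . . .          y=4   # # . . b
y= 3   # # # # . # .          y=3   . . . # .
y= 2   # . . . b # .          y=2   . # . . .
y= 1   # . # # . # .          y=1   . # # # .
y= 0   # . a . . # .          y=0   . a . . .
y=-1   # # . # # # .
y=-2   . . . # # # .
```

*Figure 1: The ring $R_2$ with its corridors (columns $-1$ to $5$) and the room $R_1$ (columns $0$ to $4$). Blocked cells are marked #.*

The agent circles the ring clockwise. Each step copies a value one cell backward and adds 1 to it, so the initial heuristic rotates around the ring. The high values near $b$ travel toward $a$, and the low values near $a$ travel toward $b$. On successive laps the total learning at $a$ is $1-\epsilon,\ 2,\ 3+\epsilon,\ 4+2\epsilon$. At $b$ it is only $1-\epsilon,\ 2-2\epsilon,\ 3-3\epsilon$.

The agent takes the outgoing corridor when the learning at $b$ reaches $1+\epsilon,\ 3+\epsilon$, and so on. It retreats into the incoming corridor when the learning at $a$ passes $2,\ 4$, and so on. Before it leaves for the second time it has therefore retreated twice, which means that it has entered three times.

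### 4.2 Analysis Overview

We first show that a room can be studied apart from the rest of the map (Section 4.3). We then construct, for every $N\ge1$, a room $R_N$ that turns $N$ departures into $N+1$ arrivals (Sections 4.4 and 4.5). A ring is useless when its values have rotated back to where they began, so its length must depend on $N$. The average length can nevertheless be kept constant (Section 4.6). Thus $X$ rooms occupy $O(X)$ cells and force $\Omega(X^2)$ moves (Section 4.7).

### 4.3 Rooms Can Be Analyzed in Isolation

A *room* is a connected induced subgraph $B$ with at least two states, such that a path leaving $B$ can return to $B$ only through the state from which it left. Every run that reaches $B$ first does so at the same state, the *entry* of $B$. An *isolated run* of $B$ is an unending run of Algorithm 1 on $B$ alone. It starts at the entry with heuristic $h_0$ and has no goal.

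**Lemma 1 (Isolation).** In any run, the moves along edges of a room $B$ form an initial part of an isolated run of $B$ and write the same values. Whenever the agent is at a state $s\in B$, that isolated run is also at $s$, and the other states of $B$ hold the same values in both runs. The next value that the agent writes at $s$ is at most the next value that the isolated run writes there.

**Proof.** We use induction over the times at which the agent is in $B$. Positions and values agree on the first arrival.

If the agent moves from $s$ within $B$, it picks a minimizer among all neighbors, and hence among those in $B$. The old value at $s$ plays no role, so the isolated run can make the same move and write the same value. If the agent leaves $B$, it changes no value in $B$ except the one at $s$, and its next visit to $B$ is at $s$.

The last claim holds because the agent minimizes over a superset of the neighbors in $B$. □

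A *bridge* is an edge $(u,v)$ whose deletion disconnects the graph, written with $u$ on the side of $s_0$. If its cost is $c$, its *slack* is $\sigma=c+h_0(v)-h_0(u)\in[0,2c]$. Fix a finite run, and let $\lambda(s)$ be the final value at $s$ minus $h_0(s)$. The *count* of the bridge is the number of moves from $u$ to $v$.

**Lemma 2 (Bridges).** Suppose that a run ends beyond a bridge $(u,v)$ with cost $c$, slack $\sigma$ and count $N$. Then

$$\lambda(u)=\sigma+2c(N-1),\qquad \lambda(v)\le 2cN. \tag{2}$$

Suppose that it also ends beyond a bridge $(v,v')$ with the same cost, positive slack and count $N'$. Then $N\ge N'$.

**Proof.** A bridge is a room. Its isolated run writes $h_0(v)+c,\ h_0(v)+2c,\dots$ alternately at $u$ and $v$. The last departure from $u$ is move $2N-1$ along the bridge, so the final value at $u$ is $h_0(v)+(2N-1)c$. This is the equality in (2), and consistency gives the inequality. Applying (2) to both bridges gives $2cN\ge\lambda(v)>2c(N'-1)$, so $N\ge N'$. □

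Consider a room with entry $a$ and a designated *exit* $b\ne a$. We call it an **$N$-amplifier** if, in every isolated run, $h(a)$ exceeds $h_0(a)+2N$ before $h(b)$ exceeds $h_0(b)+2N-1$.

**Lemma 3 (Amplification).** Let unit-cost bridges $(a',a)$ and $(b,b')$ lead into and out of an $N$-amplifier, with $h_0(b')>h_0(b)$. If a run ends beyond $(b,b')$ and that bridge has count at least $N$, then $(a',a)$ has count at least $N+1$.

**Proof.** The slack of $(b,b')$ exceeds 1, so $\lambda(b)>2N-1$ by (2). Consider the step that writes the final value at $b$. By Lemma 1, the earlier moves within the room form an initial part of an isolated run, whose next step writes at least this value at $b$. Since the room is an $N$-amplifier, one of those earlier moves wrote more than $h_0(a)+2N$ at $a$. Thus $\lambda(a)>2N$, and (2) gives the claim. □

### 4.4 The Heuristic Rotates Around a Ring

**Lemma 4 (Rotation).** Let $v_0,\dots,v_{p-1}$ be a unit-cost cycle with entry $v_0$ and indices taken modulo $p$. Suppose that $h_0$ changes by less than 1 along each edge and that $h_0(v_1)<h_0(v_{p-1})$. Define

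$$w_t=h_0(v_t)\quad(1\le t\le p-1),\qquad w_{t+p-1}=w_t+1\quad(t\ge1). \tag{3}$$

Then the isolated run has no ties. Its step $t$ moves from $v_{t-1}$ to $v_t$, which holds $w_t$, and writes $w_t+1$ at $v_{t-1}$.

**Proof.** We have $w_{t+1}<w_t+1$ for all $t$. For $t\le p-2$ this is the condition on edges, for $t=p-1$ it is $h_0(v_1)<h_0(v_{p-1})$, and (3) extends it to larger $t$.

The first step is as claimed. Suppose that the first $t$ steps are. The state behind the agent then holds $w_t+1$. The state ahead holds $w_{t+1}$, because it is either unvisited or was last written at step $t+2-p$, with the value $w_{t+2-p}+1$. The agent strictly prefers the state ahead. □

For $N\ge2$, let $P=P(N)$ be the least positive integer that divides none of $N-1,\ N,\ N+1,\ N+2$. Then $P\ge5$, and we can write

$$N=qP+\rho,\qquad 2\le\rho\le P-3. \tag{4}$$

The ring $R_N$ consists of the $p=2P$ boundary cells of the rectangle $[0,P-2]\times[0,2]$. Its entry is $a=(1,0)$ and its exit is $b=(P-\rho,2)$. These are local coordinates. Every room will be translated into a plane of $\{1,\dots,r\}^d$ parallel to the first two axes.

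**Lemma 5.** For every gentle heuristic and every $N\ge2$, the ring $R_N$ is an $N$-amplifier.

**Proof.** Number the cells clockwise from $v_0=a$. Then $v_1=(0,0)$ and $v_2=(0,1)$. The top row is $v_{3+i}=(i,2)$ for $0\le i\le P-2$. The rest of the bottom row is $v_{p-i}=(1+i,0)$ for $1\le i\le P-3$. In particular $b=v_k$ with $k=P-\rho+3$. Lemma 4 applies by (1), since $h_0(0,0)<h_0(2,0)$.

Put $j=q(p-1)+2\rho-1$, so that $j\ge3$ and $j+q=2N-1$. Step $jp+1$ leaves $a$. By (3) it writes

$$w_{jp+1}+1=j+w_{j+1}+1=j+q+w_{2\rho}+1=2N+h_0(v_{2\rho}).$$

Since $4\le2\rho\le p-1$, the cell $v_{2\rho}$ differs from $a$ and is at least $a$ in both coordinates. By (1), the value written exceeds $h_0(a)+2N$.

The last earlier step that leaves $b$ is step $(j-1)p+k+1$. By (4) we have $2\rho-1+k=P+\rho+2\le p-1$. That step therefore writes

$$w_{(j-1)p+k+1}+1=j+w_{j+k}=j+q+w_{P+\rho+2}=2N-1+h_0(P-\rho-1,\,0).$$

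This is less than $h_0(b)+2N-1$ by (1). Values never decrease, so all earlier values at $b$ are below this threshold too. □

### 4.5 Forcing the First Retreat

The case $N=1$ needs a different room. Let $R_1$ be the room on the right of Figure 1. It consists of the 14-cycle

$$\begin{aligned}v_0,\dots,v_{13}={}&(1,0),(0,0),(0,1),(0,2),(0,3),(1,3),(2,3),\\&(2,2),(3,2),(4,2),(4,1),(4,0),(3,0),(2,0)\end{aligned}$$

and the detour $v_6,(2,4),(3,4),(4,4),(4,3),v_9$. Its entry is $a=v_0$ and its exit is $b=(4,4)$.

**Lemma 6.** The room $R_1$ is a 1-amplifier for every gentle heuristic that satisfies

$$h_0(3,2)\ge h_0(2,3). \tag{5}$$

**Proof.** We compare an isolated run of $R_1$ with the run of Lemma 4 on the 14-cycle. At the first visits to $v_6$ and $v_9$ the agent stays on the cycle, because $h_0(2,2)<h_0(2,4)$ and $h_0(4,1)<h_0(4,3)$. So the two runs agree through step 20, which reaches $v_6$ for the second time.

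The better neighbor on the cycle now holds $w_{21}=h_0(3,2)+1$. By (5) and (1), this is at least $h_0(2,3)+1>h_0(2,4)$. The agent therefore enters the detour.

At each of $(2,4)$, $(3,4)$ and $(4,4)$, the cell behind the agent holds the initial value of the current cell plus 1, and the unvisited cell ahead holds less. So the agent continues to $(4,3)$. On the way it writes $h_0(4,3)+1<h_0(b)+1$ at $b$.

At $(4,3)$ it prefers $v_9$, which holds $h_0(4,1)+1<h_0(4,3)+1$. At $v_9$, the neighbors $v_{10}$, $v_8$ and $(4,3)$ hold

$$h_0(4,0)+1,\qquad h_0(4,2)+1,\qquad h_0(4,1)+2,$$

respectively. The agent moves to $v_{10}$ and writes $h_0(4,0)+2=w_{24}+1$ at $v_9$, exactly as in step 24 on the cycle.

Steps 25 to 29 on the cycle depend only on $v_9,\dots,v_{13},v_0,v_1$. These states now hold the same values in both runs, so the agent makes those five steps. The last of them writes

$$w_{29}+1=h_0(0,2)+3>h_0(0,0)+3>h_0(a)+2$$

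at $a$. The exit has not been visited again. □

### 4.6 The Rings Have Constant Average Size

**Lemma 7.** We have $P(N)\in O(\log N)$ and $\sum_{N=2}^{X}P(N)\in O(X)$.

**Proof.** Every positive integer below $P(N)$ divides $(N-1)N(N+1)(N+2)$. The first claim follows because $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ (Nair, 1982).

Suppose that $P(N)>2i+1$ for an integer $i\ge1$. Each of the pairwise coprime numbers $2i-1,\ 2i,\ 2i+1$ then divides one of $N-1,\dots,N+2$. So $N$ lies in one of at most 64 residue classes modulo their product, and this product is at least $i^3$. At most $64(X/i^3+1)$ values $N\le X$ have this property. Since $P(N)\le N+3$, only $i\le X$ can occur. Therefore

$$\sum_{N=2}^XP(N)\le3X+2\sum_{i=1}^{X}64\left(\frac{X}{i^3}+1\right)\in O(X).\qquad\square$$

### 4.7 Minimum Travel in the Maze

We now assemble the map $M_r$ for large $r$. Cells not mentioned below are blocked.

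**Panels.** For $N\ge2$, add two corridors to $R_N$, as in Figure 1. The first goes from $(-1,-2)$ east to $(1,-2)$ and north to $a$. The second goes from $b$ north to row 4, east to column $P$, and south to $(P,-2)$. The resulting *panel* has 7 rows and $P(N)+2$ columns. Two panels placed side by side are joined by exactly one edge, in their bottom row.

**Lines.** Place the panels for $N=X,X-1,\dots,2$ from west to east in lines, each line 10 rows above the previous one. Three rows separate consecutive lines. A corridor leaves the end of a line two cells eastward, goes north to the middle one of these rows, goes west, and enters the start of the next line from the south. Keep the first two coordinates in $[3,r/3]$. One plane then holds $\Omega(r)$ lines.

**Planes.** If $d>2$, take the $\Omega(r^{d-2})$ parallel planes whose remaining coordinates are even and lie in $[3,r-2]$. Order them so that consecutive planes differ by 2 in one coordinate. Every second plane holds lines. The plane between two such planes holds only a corridor from the end position of one to the start position of the next. Consecutive planes are joined through a single cell.

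**The two ends.** The start is the first cell of the first panel. In the plane of the last panel, place $R_1$ so that the first two coordinates of its local cell $(2,2)$ are both $\lfloor r/2\rfloor$. Lead a corridor from the last panel east and then north into the entry of $R_1$. Open the outer shell of the grid, which contains the goal, and lead a corridor north from the exit of $R_1$ to that shell.

If $X\le r^d$, each panel has width $O(\log r)$ by Lemma 7. So every line except the last can be filled with panels of total width at least $r/4$. There is space for $\Omega(r^{d-1})$ lines, and by Lemma 7 the panels have total width $O(X)$. Hence we can take $X=\lfloor\kappa r^d\rfloor$ for a constant $\kappa>0$ that depends only on $d$. The map has $\Theta(r^d)$ states.

The *mirror image* of $M_r$ is obtained by exchanging the first two coordinates.

**Theorem 1 (Scrubbing Under Every Schema).** Fix $d\ge2$ and let $r$ be sufficiently large. For every gentle heuristic, Algorithm 1 has

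$$T_{\rm best}\ge\tfrac12\lfloor\kappa r^d\rfloor^2$$

on $M_r$ or on its mirror image. On that map, $T_{\rm best}\in\Theta(r^{2d})=\Theta(|S|^2)$. If the heuristic is symmetric in the first two coordinates, the bound holds on $M_r$ itself.

**Proof.** First suppose that (5) holds in $R_1$. Take any run that reaches the goal, and stop it just after it first crosses the bridge out of $R_1$. That bridge has count 1.

Suppose that the bridge out of $R_N$ has count at least $N$. It points north, so $h_0$ increases along it. By Lemmas 3, 5 and 6, the bridge into $R_N$ has count at least $N+1$. For $N<X$, the corridor from $R_{N+1}$ to $R_N$ consists of unit-cost bridges, all with positive slack by (1). By Lemma 2, the bridge out of $R_{N+1}$ also has count at least $N+1$.

By induction, the stopped run has at least $1+2+\dots+X\ge X^2/2$ moves. The matching upper bound is given in Section 2.

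Exchanging the first two coordinates preserves gentleness and swaps the two cells in (5). So if (5) fails, the argument applies to the mirror image. For a symmetric heuristic, (5) holds with equality. □

### 4.8 Discussion

The constant $\kappa$ does not depend on the heuristic. This lets us apply the theorem to scaling and weighting. With one-step lookahead, the weighted update of Rivera et al. (2015) selects moves as in Algorithm 1 but writes $\min_{s'}(W c(s,s')+h(s'))$, for a weight $W>1$.

**Corollary 1.** On the two-dimensional map $M_r$, an agent with one-step lookahead needs $\Theta(r^4)$ moves under every schema, with absolute constants, in each of these cases:

1. LRTA\* with Euclidean distance.
2. LRTA\* with $\epsilon$ times Manhattan or octile distance, for any $0<\epsilon<1$.
3. The weighted update with Manhattan, octile or Euclidean distance, for any $W>1$.

The same holds with 8-connected movement if diagonal moves may not cut corners.

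**Proof.** The heuristics in the first two cases are gentle and symmetric. In the third case, since costs are 1, dividing all values by $W$ gives a run of Algorithm 1 with the gentle symmetric heuristic $h_0/W$. Finally, $M_r$ contains no open $2\times2$ square, so it has no diagonal move that avoids cutting a corner. □

Take $\epsilon$ times Manhattan distance with $\epsilon<1/(2r+2)$. All initial values are then below 1, so $\Delta_h<1$. Yet the agent still makes $\Theta(|S|)$ visits per state on average. For non-integer heuristics, shallow depressions therefore give no protection against scrubbing.

The requirement $\epsilon>0$ is necessary. With the zero heuristic an unvisited neighbor is always a permitted choice, so the best run follows a shortest path.

## 5. Generalizing the Theory

We now remove Assumption 1, and then Assumption 3 as well.

### 5.1 Non-unit Edge Costs

The unscaled octile heuristic is not gentle. With two edge costs, however, rounding can take the place of the rings. In this subsection **any two diagonally adjacent open cells are joined** by an edge of cost $\gamma\in(1,2)$, even if the cells beside that edge are blocked. The heuristic is octile distance to the origin.

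Define two sequences of compass moves, where powers denote repetition:

$$U=\mathrm{NE,E,NE,NW,NW,NW},$$
$$V=U^m,\ \mathrm{NE,E,E,E,SE},\ \mathrm S^{5m},\ \mathrm{SE,NE}.$$

Their displacements are $(0,5)$ and $(7,0)$. The corridor $C_m$ starts at $(5m+5,4)$, follows $V^m$ and then $\mathrm{SE,S,S,SW}$, and finally goes west along $y=0$ to the goal.

Relative to the start of a copy of $V$, the ascent $U^m$ stays in columns 0 to 3, the descent uses column 5, and the next ascent begins in column 7. The corridor turns only by 45 degrees, or by 90 degrees between two diagonal moves. Only consecutive cells are adjacent, so the search graph is a path. It has $\Theta(m^2)$ states and fits in a square of side $O(m)$.

**Theorem 2 (Rational and Irrational Diagonals).** Run Algorithm 1 on $C_m$.

1. If $\gamma$ is irrational, then $T_{\rm best}\in\Theta(m^4)=\Theta(|S|^2)$, with constants independent of $\gamma$.
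2. If $\gamma=\mu/\nu$ for positive integers $\mu,\nu$, then breaking ties forward along the corridor reaches the goal in at most $(2\mu-1)|S|$ moves.

**Proof.** Every edge is a bridge. Every cell has $x\ge y\ge0$, so $h_0=x+(\gamma-1)y$. We need the following slacks.

| Move | E | NE | NW | S |
|---|---|---|---|---|
| Cost | $1$ | $\gamma$ | $\gamma$ | $1$ |
| Slack | $2$ | $2\gamma$ | $2\gamma-2$ | $2-\gamma$ |

All four are positive. For an E or NE edge $(u,v)$ with count $N$, equation (2) gives $\lambda(u)=2cN\ge\lambda(v)$.

*Irrational case.* Fix a run that reaches the goal. Each copy of $U$ is followed by an NE edge. Let $n_1,\dots,n_7\ge1$ be the counts of these seven edges. The last five are diagonal, so $n_3\ge n_7$ by Lemma 2. The first three give

$$2\gamma n_1\ge2n_2\ge2\gamma n_3.$$

If $n_1=n_3$, then $\gamma=n_2/n_1$ would be rational. Hence $n_1\ge n_7+1$. So $\lambda$ at the start of each copy of $U$ exceeds $\lambda$ at its end by at least $2\gamma$.

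Now consider the rest of a copy of $V$, moving backward along the corridor. By (2), $\lambda$ falls by less than 4 across any one edge. Across the whole descent $\mathrm S^{5m}$ it falls by at most 2, since the first count is at least the last by Lemma 2. There are seven other edges. So $\lambda$ at the start of $V$ exceeds $\lambda$ at its end by at least $2\gamma m-30$, which is at least $m$ when $m\ge30$.

It follows that $\lambda\ge m^2/2$ at the end of each of the first $\lfloor m/2\rfloor$ copies of $V$. In each of these copies, $\lambda\ge m^2/2-8$ at the bottom of the descent. By Lemma 2, all $5m$ edges of that descent have count at least $m^2/4-4$. The run therefore has $\Omega(m^4)$ moves, and Section 2 gives the upper bound.

*Rational case.* The number $2\mu$ is an integer multiple of $2c$ for both edge costs. We show, backward from the goal, that every edge $(u,v)$ with count $N$ satisfies $\lambda(u)\le2cN\le2\mu$. The first inequality follows from (2), and the second is immediate if $N=1$.

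Suppose that $N>1$. Then $v$ is not the goal, and $\lambda(v)\le2\mu$ by induction. The last move from $v$ to $u$ wrote $h_0(v)+2c(N-1)$ at $v$. Since ties are broken forward, the forward option was strictly larger at that time. Values never decrease and the last departure from $v$ is forward, so

$$2c(N-1)<\lambda(v)\le2\mu.$$

Divisibility now gives $2cN\le2\mu$. Thus $N\le\mu$, and each edge is traversed at most $2\mu-1$ times. □

### 5.2 Larger Lookahead

We use the version of LSS-LRTA\* (Koenig & Sun, 2009) given as Algorithm 2 by Sturtevant and Bulitko (2016). With lookahead $l$, the agent runs A\* from its current state for $l$ expansions. Each expanded state receives the minimum, over open states $s'$, of $h(s')$ plus the distance to $s'$ within the searched region. The agent then moves to an open state that attains this minimum for its current state.

We will absorb the extra expansions with dead ends. Sturtevant and Bulitko use a similar device to absorb one expansion. For it to work here, we first remove all ties from the maze.

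**Theorem 3 (Every Fixed Lookahead).** For every $l\ge2$ there are arbitrarily large search problems, with edge costs in $\{1,1/1000\}$ and degree at most $l+2$, on which every execution of LSS-LRTA\* with lookahead $l$ has travel cost $\Omega(|S|^2/l^2)$. The implied constant is absolute.

**Proof.** Take the two-dimensional map $M_r$ with $r$ divisible by 20, and let $h_0(x,y)=(x+y)/2+\theta(x,y)$. Set $\theta=0$ at the goal and at the non-entry states of the rings $R_2,\dots,R_X$. Elsewhere set

$$\theta(x,y)=\frac{1+10(x\bmod10)+(y\bmod10)}{400}\in\left(0,\tfrac14\right].$$

This heuristic is gentle. It satisfies (5), since the two relevant values of $\theta$ are $11/400$ and $2/400$. By the proof of Theorem 1, Algorithm 1 makes $\Omega(r^4)$ moves up to its first crossing of the bridge out of $R_1$. We consider only these moves.

*There are no ties.* Each edge at the agent's state lies in exactly one room among the rings, $R_1$ and the bridges. Each state is a non-entry state of at most one of these rooms.

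A step of an isolated run copies the value at the destination, plus 1, to the vacated state. So, modulo $1/2$, the values at the unoccupied states of a room are a permutation of the values of $\theta$ at its non-entry states. By Lemma 1, two neighbors of the agent thus hold values congruent to $\theta(z)$ and $\theta(z')$, where $z\ne z'$ are non-entry states of rooms containing the agent. There are three cases.

- Both rooms are the same ring. Lemma 4 excludes a tie.
- Exactly one room is a ring. Then exactly one of $\theta(z),\theta(z')$ is zero.
- Neither room is a ring. Then $z$ and $z'$ both lie in or next to $R_1$, or both lie within one step of the agent. Their coordinates differ by less than 10, so $\theta(z)\ne\theta(z')$.

Distinct values of $\theta$ are distinct modulo $1/2$, so no tie occurs.

*On each arrival at a state $s$, every neighbor $s'$ satisfies*

$$1+h(s')\ge h(s)+\tfrac1{400}. \tag{6}$$

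All values are multiples of $1/400$, so it suffices to prove $1+h(s')>h(s)$. We use induction on time. On a first visit to $s$, the inequality follows from (1) because values never decrease. On a later visit, consider the previous departure from $s$. The neighbors not chosen were strictly worse, since there was no tie. The chosen neighbor has since been left, which strictly raised its value by the induction hypothesis. This proves (6).

*Absorbing the lookahead.* Let $\delta=1/1000$. Attach $l-1$ leaves to each state $s$ by edges of cost $\delta$, and give them the value $h_0(s)+\delta$. The heuristic remains consistent, and degrees are at most $l+2$.

Suppose that LSS-LRTA\* has so far matched Algorithm 1 on the original states, and that each leaf holds the value of its neighbor plus $\delta$. A\* first expands the current state $s$. The leaves of $s$ then have $f$-value $h(s)+2\delta$. Since $2\delta<1/400$, inequality (6) puts this strictly below the $f$-value of every other neighbor.

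The $l$ expanded states are therefore exactly $s$ and its leaves, and the open states are the original neighbors of $s$. The update of $s$ and the move agree with Algorithm 1. Each leaf of $s$ receives the new value at $s$ plus $\delta$.

By induction, LSS-LRTA\* makes the same $\Omega(r^4)$ unit-cost moves. The graph has $\Theta(lr^2)$ states. □

### 5.3 Discussion

Our bounds are stronger than the first-trial bound of Sturtevant and Bulitko in their order and in their independence from tie-breaking. They apply to constructed maps, whereas that bound applies to a broad class of spaces with deep depressions. We make no claim about typical game maps.

Theorem 2 needs corner cutting and exact arithmetic, and it does not rule out scrubbing with $\gamma=1.5$ on other maps. The graphs of Theorem 3 depend on $l$ and are not grids. None of our lower bounds covers unweighted LRTA\* with the unscaled octile heuristic when corner cutting is forbidden.

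## 6. Conclusions

With Euclidean or scaled-down distance heuristics, the best run of one-step LRTA\* on a grid maze can have the same quadratic order as the general worst case. The cause is that learning carries heuristic values around cycles, and this happens however shallow the initial depressions are. On an octile corridor with corner cutting, the same order arises from two incommensurable edge costs. On these maps, reducing the order of the travel requires more than a better tie-breaking schema.

Two questions remain open. Can a single family of grid maps force scrubbing for every fixed lookahead and every schema? And does the quadratic bound persist when all corridors are wide?

## References

Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields*, *84*, 203–229.

Edelkamp, S., & Schrödl, S. (2012). *Heuristic Search: Theory and Applications*. Academic Press.

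Furcy, D., & Koenig, S. (2000). Speeding up the convergence of real-time search. In *AAAI*, pp. 891–897.

Hernández, C., & Baier, J. A. (2012). Avoiding and escaping depressions in real-time heuristic search. *Journal of Artificial Intelligence Research*, *43*, 523–570.

Ishida, T., & Korf, R. (1991). Moving target search. In *IJCAI*, pp. 204–210.

Koenig, S., & Simmons, R. G. (1993). Complexity analysis of real-time reinforcement learning. In *AAAI*, pp. 99–105.

Koenig, S., & Sun, X. (2009). Comparing real-time and incremental heuristic search for real-time situated agents. *Autonomous Agents and Multi-Agent Systems*, *18*(3), 313–341.

Korf, R. (1990). Real-time heuristic search. *Artificial Intelligence*, *42*(2–3), 189–211.

Nair, M. (1982). On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, *89*(2), 126–129.

Rivera, N., Baier, J. A., & Hernández, C. (2015). Incorporating weights into real-time heuristic search. *Artificial Intelligence*, *225*, 1–23.

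Sturtevant, N. R., & Bulitko, V. (2016). Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research*, *57*, 307–343.

Tóth, B. (1995). The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: Limit theorems. *Annals of Probability*, *23*(4), 1523–1556.
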